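\documentclass[10pt]{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}

\begin{document}

\title{NAPNet: A Polynomial Time Approximation Scheme for the Noah's Ark Problem on Planar and Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Noah's Ark Problem (NAP), species survive independently, their survival probabilities can be raised at a cost, and a budget must be spent so as to maximize expected phylogenetic diversity. Hickey, Carmi, Maheshwari and Zeh gave an approximation scheme for phylogenetic trees. We study phylogenetic networks under the all-paths measure of diversity, where a ratio above $1-1/e$ is NP-hard to achieve in general. We present NAPNet, a deterministic polynomial time approximation scheme for every class of networks that excludes a fixed minor. Costs, budget and probabilities are arbitrary. Unless P${}={}$NP, a minor-closed class therefore admits such a scheme exactly when it omits some graph. On planar networks, NAPNet takes $N^{O(\epsilon^{-2}\log(1/\epsilon))}$ time for an input of length $N$, and we show that no fully polynomial scheme exists there unless P${}={}$NP. If the network is planar and protection guarantees survival, the same method finds an optimal solution in time polynomial in $N$ and the budget.
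\end{abstract}

\section{Introduction}
\subsection{Motivation}

Phylogenetic diversity (PD) \cite{faith} values a set of species by the evolutionary history that it carries. Weitzman's Noah's Ark Problem (NAP) \cite{weitzman} adds two facts of conservation practice: species differ in the cost of protecting them, and protection improves the odds of survival without ensuring it. The NAPX algorithm of Hickey, Carmi, Maheshwari and Zeh \cite{napx} showed that both can be accommodated with an arbitrarily small loss when the phylogeny is a tree.

Many phylogenies are not trees. Hybridization and gene transfer merge lineages, and conflicting signals in sequence data are often summarized by split networks. PD has been extended to these settings, but the exact algorithms developed for them treat survival as certain. With costs and probabilities, the best guarantee that we know of for planar networks is the ratio $1-1/e$ available for every monotone submodular function \cite{sviridenko}.

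We show that the full problem remains approximable far beyond trees. Under the all-paths measure defined below, we prove the following.
\begin{itemize}
\item NAP has a deterministic polynomial time approximation scheme (PTAS) on planar networks (Theorem~\ref{thm:planar}) and on networks that exclude any fixed minor (Theorem~\ref{thm:minor}). These networks can have unbounded treewidth. The result also covers circular split systems rooted by an outgroup.
\item When protected species are sure to survive, NAP on planar networks can be solved exactly in time polynomial in the input length and the budget (Theorem~\ref{thm:planar}).
\item Unless P${}={}$NP, planar networks admit no scheme whose running time is also polynomial in $1/\epsilon$, even with unit costs and a single success probability (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Definitions}

A \emph{network} is a directed acyclic graph with one source, whose sinks form the set $X$ of $n$ species. We impose no conditions on degrees. Planarity, genus and minors refer to the underlying undirected graph. Each arc $e$ has a length $\lambda(e)\ge0$. We write $C_v$ for the set of species reachable from a vertex $v$, and $C_e=C_v$ if $v$ is the head of $e$. The \emph{all-paths} diversity of a set $Y\subseteq X$ is the total length of the arcs $e$ with $C_e\cap Y\neq\emptyset$ \cite{wicke,bsw}. On a tree this is the usual rooted PD.

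Species $i$ survives with probability $a_i$, or with probability $b_i\ge a_i$ if it is protected at an integer cost $c_i\ge0$. Survival events are independent, so protecting a set $S$ gives
\begin{equation*}
\mathbb{E}(PD|S)=\sum_e\lambda(e)\Bigl(1-\prod_{i\in C_e\cap S}(1-b_i)\prod_{i\in C_e\setminus S}(1-a_i)\Bigr).
\end{equation*}
A set is \emph{feasible} if $c(S)=\sum_{i\in S}c_i$ is at most the integer budget $B$. NAP asks for a feasible set that maximizes $\mathbb{E}(PD|S)$. All numbers are rational and written in binary, and $N$ is the length of the input.

We approximate the \emph{gain} $\Delta(S)=\mathbb{E}(PD|S)-\mathbb{E}(PD|\emptyset)$. Any ratio for the gain implies the same ratio for $\mathbb{E}(PD|S)$. Put $q_i=(1-b_i)/(1-a_i)$, with $q_i=1$ if $a_i=1$. Let $\omega(v)$ be the total length of the arcs entering $v$, multiplied by $\prod_{i\in C_v}(1-a_i)$. Then
\begin{equation}\label{eq:gain}
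\Delta(S)=\sum_v\omega(v)\Bigl(1-\prod_{i\in C_v\cap S}q_i\Bigr).
\end{equation}
This function is monotone and submodular, and $OPT$ denotes its maximum over feasible sets. A \emph{reduced instance} asks to maximize (\ref{eq:gain}), with $\omega\ge0$ and $q_i\in[0,1]$, on any directed acyclic graph in which the species are sinks. It may have several sources and additional sinks.

The \emph{quotient} of a partition of the vertices of a graph is the undirected graph on the parts in which two parts are adjacent if some edge or arc joins them. A \emph{path partition} is a partition into directed paths, single vertices being allowed. Its \emph{width} is the treewidth of its quotient.

\subsection{Related Work}

On trees, greedy algorithms solve several restricted forms of NAP \cite{steel,pardi05,hartmann}, and a dynamic program polynomial in $B$ solves the case $b_i=1$ \cite{pardi07}. The problem is NP-hard even for unit costs \cite{iersel}; its parameterized complexity is studied in \cite{ks}. NAPX \cite{napx} achieves the ratio $1-\epsilon$ in polynomial time provided that $B$ and every $1/b_i$ are polynomially bounded.

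On networks, most work concerns $a_i=0$ and $b_i=1$. For unit costs, Bordewich, Semple and Wicke \cite{bsw} proved that all-paths diversity cannot be approximated with a ratio better than $1-1/e$ unless P${}={}$NP, and solved the problem on level-1 networks. Jones and Schestag \cite{js} solved it on networks of bounded treewidth. Versions with costs are treated in \cite{hs,schestag}, and for circular split systems in \cite{minh}. Bordewich and Semple \cite{bs} obtain the ratio $1-1/e$ for reserve selection with survival probabilities and several trees.

The tables of NAPX rest on the fact that a clade affects the rest of a tree through one number, its survival probability. This fails in simple networks. Suppose that the sets $C_v$ are the intervals of a sequence of species, and cut the sequence in the middle. Each interval crossing the cut sees a suffix of the left half, so that half is described by about $n/2$ probabilities. Remembering only the last few protected species is not enough, because many species with small $b_i$ can matter collectively.

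NAPNet follows NAPX in rounding probabilities to powers of a constant $\alpha$. However, it rounds each $q_i$ just once, at random and without bias. A factor close to 1 then usually becomes 1, and a constant number of the other factors describes a cut. Rounding first and optimizing afterwards would be unsound, since the optimizer would select the species that were rounded in its favour. We instead compute the best \emph{adaptive} strategy that must pay for a species before seeing how it is rounded. We prove that this strategy has polynomially many states, and that it gains little from what it sees.

Comparing adaptive with non-adaptive strategies through martingales goes back at least to Dean, Goemans and Vondr\'ak \cite{dgv}. For stochastic coverage, observing the true outcomes can be worth a factor $e/(e-1)$ \cite{an}. Our strategy observes only an artificial rounding, whose variance we control. On the structural side, we use the vertical path partitions of Dujmovi\'c et al.\ \cite{djmmuw} and Distel et al.\ \cite{dhhw}, which build on \cite{ps}. Our treatment of excluded minors adapts Thorup's layering of digraphs \cite{thorup}, Baker's shifting method \cite{baker}, and the handling of vortices in \cite{grohe,djmmuw}.

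\section{NAPNet Algorithm}

\subsection{Description}

Until the end of Section~\ref{sec:ratio}, the input is a reduced instance, a path partition with quotient $H$, and a tree decomposition of $H$ of width $w$. Given $0<\epsilon\le1/2$, set
\begin{equation*}
k=\lceil5/\epsilon\rceil,\qquad \alpha=1-1/k^2,\qquad T=k^2\lceil\log_2k\rceil,
\end{equation*}
so that $\alpha^T\le1/k$.

\subsubsection{Tokens.}
Let $\tilde q_i=\max\{q_i,\alpha^T\}$, and choose an integer $0\le m<T$ with $\alpha^{m+1}\le\tilde q_i\le\alpha^m$. A protected species $i$ receives a random number $z_i\in\{m,m+1\}$ of \emph{tokens}, distributed so that $\mathbb{E}(\alpha^{z_i})=\tilde q_i$. An unprotected species receives none. Since $\alpha^m\le1$ and $\alpha^{m+1}\ge\alpha\tilde q_i$, a protected species satisfies
\begin{equation}\label{eq:var}
\mathrm{Var}(\alpha^{z_i})=(\alpha^m-\tilde q_i)(\tilde q_i-\alpha^{m+1})\le(1-\alpha)\,\tilde q_i(1-\tilde q_i).
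\end{equation}
We write $z(Y)=\sum_{i\in Y}z_i$.

\subsubsection{Orders.}
Order the arcs leaving each vertex, putting first the arc to the next vertex of its own part, if there is one. A \emph{route} from a part $Q$ is a directed path from the first vertex of $Q$ to a species. Species are sinks, so no route is a proper prefix of another. We order the routes from $Q$ lexicographically. Let $X_Q$ be the set of their endpoints, and write $j<_Qi$ if the least route from $Q$ to $j$ precedes the least route from $Q$ to $i$. A least route is found by repeatedly taking the first arc from which the target is reachable.

For a vector $z$ of token counts, the \emph{window} of $Q$ is
\begin{equation*}
W_Q(z)=\bigl\{i\in X_Q:\ z(\{j\in X_Q:j<_Qi\})<T\bigr\}.
\end{equation*}
This is the shortest initial segment of $X_Q$ with at least $T$ tokens, or all of $X_Q$ if there is no such segment.

\subsubsection{The game.}
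Put the tree decomposition in the standard nice form, with empty bags at the root and the leaves, and read it downwards. A non-leaf node $t$ with bag $\beta(t)$ has one of three types. It \emph{opens} a part $Q$ if it has one child, whose bag is obtained by adding $Q$. It \emph{closes} $Q$ if it has one child, whose bag is obtained by removing $Q$. It \emph{branches} if it has two children, both with bag $\beta(t)$. Every part is opened at exactly one node.

A player starts at the root with budget $B$. On arriving at $t$, the player holds a remaining budget $b$ and a \emph{record} for each $Q\in\beta(t)$. A record lists an initial segment of $X_Q$ together with the token counts of its species. The rules are as follows.
\begin{enumerate}
\item If $t$ closes $Q$, the record of $Q$ is discarded and play moves to the child.
\item If $t$ branches, the player divides $b$ into two non-negative integers. Each child receives one of them and a copy of the records. The first subtree is played to the end, and then the second.
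\item If $t$ opens $Q$, its record is built by scanning $X_Q$ in the order $<_Q$, until at least $T$ tokens have been recorded or $X_Q$ is exhausted. If the current species $i$ occurs in the record of a part in $\beta(t)$, its token count is copied. Otherwise $i$ is \emph{decided}. The player either leaves it unprotected, so that $z_i=0$, or pays $c_i$ from the remaining budget, after which $z_i$ is drawn with fresh randomness.

When the scan ends, having listed a set $W$, the player earns
\begin{equation}\label{eq:reward}
\sum_{v\in Q}\omega(v)\bigl(1-\alpha^{\min\{T,\,z(C_v\cap W)\}}\bigr)
\end{equation}
and moves to the child.
\end{enumerate}

\subsubsection{The table.}
A \emph{position} consists of a node, its records, the remaining budget and, during a scan, the unfinished record. For each position $\pi$ reachable from the start, NAPNet computes the largest expected reward $V(\pi)$ still obtainable at or below its node. At a leaf this is 0, and at a closing node it is the value of the next position. At a branching node with children $t',t''$ and records $\mathcal R$,
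\begin{equation*}
V(t,\mathcal R,b)=\max_{0\le b'\le b}\bigl\{V(t',\mathcal R,b')+V(t'',\mathcal R,b-b')\bigr\}.
\end{equation*}
During a scan, let $\pi[x,c]$ be the position obtained by recording $x$ tokens for the current species $i$ and paying $c$. If a count $x$ is copied, then $V(\pi)=V(\pi[x,0])$. If $i$ is decided, then
\begin{equation*}
V(\pi)=\max\Bigl\{V(\pi[0,0]),\ \sum_x\Pr(z_i=x)\,V(\pi[x,c_i])\Bigr\},
\end{equation*}
where the second option requires $c_i\le b$. At the end of a scan, (\ref{eq:reward}) is added to the value at the child. Let $V^*$ be the value of the initial position. NAPNet follows an optimal strategy and returns the species that it protects. The proof of Theorem~\ref{thm:width} explains how to fix the draws deterministically and how to remove the dependence on $B$.

\subsection{Consistency of the Records}

The player discards records, and the two sides of a branching share no later information. We must show that, even so, no species is decided twice.

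\begin{lemma}\label{lem:order}
\textup{(i)} If $v\in Q$, then $C_v$ is an initial segment of $X_Q$.

\noindent\textup{(ii)} If the least route from $Q$ to $i$ meets a part $Q'$, then $i\in X_{Q'}$, and every $j<_{Q'}i$ lies in $X_Q$ and satisfies $j<_Qi$.
\end{lemma}
\begin{proof}
The arcs along $Q$ come first, so the routes that follow $Q$ as far as $v$ precede all other routes from $Q$. Their endpoints are exactly $C_v$. This proves (i).

For (ii), let $\rho$ be the least route from $Q$ to $i$, and let $u\in Q'$ lie on it. Following $Q'$ to $u$ and then following $\rho$ gives a route $\rho'$ from $Q'$ to $i$. If $j<_{Q'}i$, some route $\tau$ from $Q'$ to $j$ precedes $\rho'$. By the first paragraph, $\tau$ also follows $Q'$ to $u$. Its continuation from $u$ therefore precedes that of $\rho$. Following $\rho$ to $u$ and then $\tau$ gives a route from $Q$ to $j$ that precedes $\rho$.\qed
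\end{proof}

Call the part containing a species $i$ its \emph{home}.

\begin{lemma}\label{lem:connected}
For every $z$ and every species $i$, the parts $Q$ with $i\in W_Q(z)$ induce a connected subgraph of $H$ that contains the home of $i$.
\end{lemma}
\begin{proof}
Since $C_i=\{i\}$, species $i$ is first in the order of its home and belongs to that window. Now let $i\in W_Q(z)$, and let $Q'$ be any part met by the least route from $Q$ to $i$. By Lemma~\ref{lem:order}(ii), the species preceding $i$ in $X_{Q'}$ also precede it in $X_Q$. They hold fewer than $T$ tokens, so $i\in W_{Q'}(z)$. These parts $Q'$ form a walk in $H$ from $Q$ to the home of $i$.\qed
\end{proof}

Let $\mathcal O(t)$ be the set of parts opened at or below $t$. In a tree decomposition, every neighbour of a part in $\mathcal O(t)$ lies in $\mathcal O(t)\cup\beta(t)$. Hence Lemma~\ref{lem:connected} gives
\begin{equation}\label{eq:sep}
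W_Q(z)\cap W_{Q'}(z)\subseteq\bigcup_{Q''\in\beta(t)}W_{Q''}(z)
\qquad\text{if }Q\in\mathcal O(t),\ Q'\notin\mathcal O(t).
\end{equation}

\begin{lemma}\label{lem:game}
In every play, each species is decided exactly once. If $z$ is the resulting vector of token counts, the total reward is
\begin{equation}\label{eq:total}
\sum_v\omega(v)\bigl(1-\alpha^{\min\{T,\,z(C_v)\}}\bigr).
\end{equation}
The species decided at or below a node $t$ are exactly those whose home is in $\mathcal O(t)$ and which occur in no record held on arrival at $t$.
\end{lemma}
\begin{proof}
Suppose that no species has been decided twice when the scan of $Q$ at $t$ reaches $i$. Let $z$ give the token counts so far, with 0 for undecided species. The record of every part $Q'$ whose scan has finished lists exactly $W_{Q'}(z)$, and $i\in W_Q(z)$. If $i$ was decided earlier, this happened in the scan of a part $Q'\notin\mathcal O(t)$. By (\ref{eq:sep}), $i$ occurs in a record held at $t$, so its count is copied. By induction no species is decided twice. Each is decided at least once, because the scan of its home reaches it.

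Now let $z$ be the final vector. For $v\in Q$, both $C_v$ and $W_Q(z)$ are initial segments of $X_Q$. Either $C_v\subseteq W_Q(z)$, or $W_Q(z)$ is a proper subset of $C_v$ and holds at least $T$ tokens. In both cases the terms for $v$ in (\ref{eq:reward}) and (\ref{eq:total}) agree.

Finally, a species in a record held on arrival at $t$ has already been decided. For any other species, (\ref{eq:sep}) shows that the parts whose windows contain it are either all in $\mathcal O(t)$ or all outside it. These parts include its home and the part in whose scan it is decided.\qed
\end{proof}

\subsection{Approximation Ratio}\label{sec:ratio}

We first show that the game is worth almost as much as the optimum.

\begin{lemma}\label{lem:lower}
For every feasible $S$, some strategy protects exactly $S$ in every play. Moreover, $V^*\ge(1-\alpha^T)^2\,OPT$.
\end{lemma}
\begin{proof}
The strategy protects a species when it is decided if and only if it belongs to $S$. At a branching node, the last statement of Lemma~\ref{lem:game} tells the player which species will be decided on each side, whatever the later draws are. The player gives each side enough to pay for its members of $S$. Thus the budget on arrival at any node covers the members of $S$ decided at or below it.

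Each member of $S$ has one draw, with a fixed distribution, so the counts $z_i$ are independent. Using $1-\alpha^{\min\{T,x\}}\ge(1-\alpha^T)(1-\alpha^x)$, we obtain
\begin{equation*}
\mathbb{E}\bigl(1-\alpha^{\min\{T,z(C_v)\}}\bigr)
\ge(1-\alpha^T)\Bigl(1-\prod_{i\in C_v\cap S}\tilde q_i\Bigr)
\ge(1-\alpha^T)^2\Bigl(1-\prod_{i\in C_v\cap S}q_i\Bigr).
\end{equation*}
The last step holds because the two products are equal unless the first has a factor $\alpha^T$. Multiply by $\omega(v)$, sum over $v$, and take $S$ optimal.\qed
\end{proof}

An optimal strategy may exploit the rounding, for example by abandoning a group of species after a lucky draw. The next lemma bounds the benefit. Its error term is relative, which matters when a very long arc has a very small chance of survival. It is also independent of the number of draws.

\begin{lemma}\label{lem:adapt}
Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration of a finite probability space, and let $0\le\delta\le1/4$. Suppose that $r_j\in(0,1]$ is $\mathcal F_{j-1}$-measurable, that $R_j$ is $\mathcal F_j$-measurable, and that
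\begin{equation*}
\mathbb{E}(R_j|\mathcal F_{j-1})=r_j,\qquad
\mathrm{Var}(R_j|\mathcal F_{j-1})\le\delta\,r_j(1-r_j).
\end{equation*}
Then $\mathbb{E}\bigl(1-\prod_jR_j\bigr)\le(1+2\sqrt\delta)\,\mathbb{E}\bigl(1-\prod_jr_j\bigr)$.
\end{lemma}
\begin{proof}
Define
\begin{equation*}
p_j=1-r_j,\qquad P_j=\prod_{l\le j}r_l,\qquad M_j=\prod_{l\le j}\frac{R_l}{r_l},\qquad \Phi_j=P_j(M_j-1)^2,
\end{equation*}
and let $\mu=\mathbb{E}(1-P_n)=\mathbb{E}\sum_jp_jP_{j-1}$. Given $\mathcal F_{j-1}$, the variable $M_j$ has mean $M_{j-1}$ and variance at most $\delta M_{j-1}^2p_j/r_j$. Since $M^2\le2(M-1)^2+2$,
\begin{align*}
\mathbb{E}(\Phi_j|\mathcal F_{j-1})
&\le r_j\Phi_{j-1}+\delta p_jP_{j-1}M_{j-1}^2\\
&\le\Phi_{j-1}-(1-2\delta)p_j\Phi_{j-1}+2\delta p_jP_{j-1}.
\end{align*}
Take expectations and sum over $j$. As $\Phi_0=0$ and $\Phi_n\ge0$,
\begin{equation}\label{eq:potential}
\mathbb{E}\sum_jp_j\Phi_{j-1}\le\frac{2\delta}{1-2\delta}\,\mu\le4\delta\mu.
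\end{equation}
Next, $1-\prod_jR_j=\sum_j(1-R_j)P_{j-1}M_{j-1}$. Conditioning the $j$th term on $\mathcal F_{j-1}$ and applying the Cauchy--Schwarz inequality gives
\begin{equation*}
\mathbb{E}\Bigl(1-\prod_jR_j\Bigr)
=\mu+\mathbb{E}\sum_jp_jP_{j-1}(M_{j-1}-1)
\le\mu+\Bigl(\mu\;\mathbb{E}\sum_jp_j\Phi_{j-1}\Bigr)^{1/2}.
\end{equation*}
The lemma follows from (\ref{eq:potential}).\qed
\end{proof}

\begin{lemma}\label{lem:upper}
The random set $S$ protected by a deterministic optimal strategy is always feasible, and $\mathbb{E}\,\Delta(S)\ge V^*/(1+2/k)$.
\end{lemma}
\begin{proof}
The rules keep the total payment within $B$. Fix a vertex $v$, and let $\mathcal F_j$ describe the first $j$ decisions and their draws. The $j$th species $i$ to be decided, and the decision itself, are determined by $\mathcal F_{j-1}$. If $i$ is protected and lies in $C_v$, put $r_j=\tilde q_i$ and $R_j=\alpha^{z_i}$. Otherwise put $r_j=R_j=1$. By (\ref{eq:var}), Lemma~\ref{lem:adapt} applies with $\delta=1/k^2$. Since $\tilde q_i\ge q_i$,
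\begin{equation*}
\mathbb{E}\bigl(1-\alpha^{\min\{T,z(C_v)\}}\bigr)
\le\mathbb{E}\bigl(1-\alpha^{z(C_v)}\bigr)
\le\Bigl(1+\frac2k\Bigr)\mathbb{E}\Bigl(1-\prod_{i\in C_v\cap S}q_i\Bigr).
\end{equation*}
Multiply by $\omega(v)$, sum over $v$, and use (\ref{eq:total}).\qed
\end{proof}

The budget is made small by a standard enumeration of expensive items.

\begin{lemma}\label{lem:budget}
Suppose that we can achieve a ratio $\theta\le1$ whenever the budget is at most $n^2$. Then we can achieve the ratio $(1-1/k)\theta$ for any budget by solving $n^{O(k)}$ such instances, which differ from the input only in their costs and budgets.
\end{lemma}
\begin{proof}
Let $S^*$ be optimal and contain all species of cost 0. If it has at most $k$ other members, enumeration finds it. Otherwise let $A$ consist of its $k$ most expensive members, and let $\gamma>0$ be the least cost in $A$. Submodularity gives $\sum_{i\in A}(\Delta(S^*)-\Delta(S^*\setminus\{i\}))\le\Delta(S^*)$. Hence some $j\in A$ has $\Delta(S^*\setminus\{j\})\ge(1-1/k)OPT$.

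Try every feasible set $A$ of $k$ species of positive cost and every $j\in A$, and put $A'=A\setminus\{j\}$. Give the members of $A'$ cost 0. Give each other species $i$ the cost $\lceil nc_i/\gamma\rceil$ if $c_i\le\gamma$, and $n^2+1$ if not. Use the budget
\begin{equation*}
B'=\min\bigl\{n^2,\ \lfloor n(B-c(A'))/\gamma\rfloor\bigr\}.
\end{equation*}
A set $S$ feasible in this instance has $c(S\setminus A')\le\gamma B'/n\le B-c(A')$, so it is feasible in the original one. For the correct choice, the new cost of $S^*\setminus\{j\}$ is an integer that is at most $n^2$ and at most $n(B-c(A))/\gamma+n$. As $c_j\ge\gamma$, it is at most $B'$. We return the best set found.\qed
\end{proof}

\begin{theorem}\label{thm:width}
Given a reduced instance, a path partition, a tree decomposition of its quotient of width $w$, and $0<\epsilon\le1/2$, NAPNet deterministically finds a feasible $S$ with $\Delta(S)\ge(1-\epsilon)OPT$ in time
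\begin{equation*}
N^{O\left((w+1)\,\epsilon^{-2}\log(1/\epsilon)\right)}.
\end{equation*}
\end{theorem}
\begin{proof}
First suppose that $B\le n^2$. A finished record holds fewer than $2T$ tokens and is determined by the multiset of their owners. Each part therefore has at most $(n+1)^{2T}$ records. An unfinished record is determined by such a multiset and its length. There are thus $N^{O((w+1)T)}$ positions, each with polynomially many successors, and no position can recur in a play. Each table entry is an expectation over at most $n$ draws, so its bit length is polynomial in $N$ and $T$. The table can be filled within the stated time.

Fix an optimal move at every position. We remove the randomness by the method of conditional expectations. For a position $\pi$ and a vertex $v$, let $J_v(\pi)$ be the expected product of $q_i$ over the species $i\in C_v$ protected from $\pi$ onwards, at or below its node. These numbers are computed in the same order as $V$. The value at a leaf is 1, the values of the two sides are multiplied at a branching node, and draws are averaged. A factor $q_i$ is included whenever a species $i\in C_v$ is protected.

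At any moment of a play, let $S_0$ be the set protected so far. Let $\Pi$ consist of the current position and the positions waiting at second children. These evolve independently, so the conditional expectation of $\Delta(S)$ is
\begin{equation*}
\sum_v\omega(v)\Bigl(1-\prod_{i\in C_v\cap S_0}q_i\prod_{\pi\in\Pi}J_v(\pi)\Bigr).
\end{equation*}
At each draw, choose a possible outcome that maximizes this quantity. The resulting set has gain at least $\mathbb{E}\,\Delta(S)$.

By Lemmas~\ref{lem:lower}, \ref{lem:upper} and~\ref{lem:budget}, the ratio for an arbitrary budget is at least $(1-1/k)^3/(1+2/k)\ge1-5/k\ge1-\epsilon$.\qed
\end{proof}

\subsection{Planar Networks}

It remains to find path partitions of bounded width. A tree decomposition of the quotient can then be computed by \cite{bodlaender}. A path in a rooted tree is \emph{vertical} if one of its ends is an ancestor of the other.

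\begin{proposition}[\cite{djmmuw,dhhw}]\label{prop:vertical}
Fix $g$. Given a connected graph of Euler genus at most $g$ and any rooted spanning tree, one can find in polynomial time a partition into vertical paths whose quotient has treewidth at most $2g+11$.
\end{proposition}

This is Lemma~9 of \cite{dhhw} with $d=3$, applied after adding edges so that faces are bounded by cycles. That lemma gives a quotient of treewidth at most 3 in which one part is a union of at most $2g$ vertical paths and each other part is a union of at most three. A union of $s$ vertical paths splits into at most $s$ disjoint ones, which yields the stated bound. The proof is constructive: it cuts an embedding open and applies the planar construction. Algorithms for the embedding and the planar construction are given in \cite{mohar,morin}.

\begin{theorem}\label{thm:planar}
On planar networks, and on networks of any fixed Euler genus, NAP has a deterministic $(1-\epsilon)$-approximation with running time $N^{O(\epsilon^{-2}\log(1/\epsilon))}$ for $0<\epsilon\le1/2$. If all $b_i=1$, an optimal solution on these networks can be found in time polynomial in $N$ and $B$.
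\end{theorem}
\begin{proof}
Choose one arc entering each vertex other than the source. These arcs form a spanning tree whose vertical paths are directed paths. Proposition~\ref{prop:vertical} and Theorem~\ref{thm:width} give the first statement.

If all $b_i=1$, then $q_i\in\{0,1\}$. Play the game with the original costs, with $T=1$ and with $\alpha=0$, where $0^0=1$. A protected species receives exactly $1-q_i$ tokens. Lemma~\ref{lem:game} and the first statement of Lemma~\ref{lem:lower} do not depend on the values of $\alpha$ and $T$. The reward (\ref{eq:total}) now equals the gain of the protected set, so an optimal strategy protects an optimal set. The table has $(B+1)N^{O(1)}$ entries.\qed
\end{proof}

In particular, a set of a given size with maximum all-paths diversity can be found in polynomial time on planar networks.

The theorem also covers a circular split system with an outgroup that is sure to survive. Cut the circular order at the outgroup and number the other species $1,\dots,n$. The side of each split that avoids the outgroup is an interval, and the split is preserved exactly when some species in that interval survives. Take a vertex for each interval $[x,y]$, with arcs to $[x+1,y]$ and $[x,y-1]$ if $x<y$, and add a source above $[1,n]$. This network is planar. Put the weight of each split on one arc entering its interval, and give the other arcs length 0.

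\subsection{Minor-Free Networks}

For an arbitrary excluded minor, we give up a small fraction of the reachable pairs in order to obtain a path partition of bounded width.

A graph is \emph{$\kappa$-almost embeddable} if deleting at most $\kappa$ vertices, called \emph{apices}, leaves a union $G_0\cup G_1\cup\dots\cup G_s$ with $s\le\kappa$ and the following properties. The graph $G_0$ is embedded in a surface of Euler genus at most $\kappa$ and avoids the interiors of $s$ disjoint closed discs. The \emph{vortices} $G_1,\dots,G_s$ are pairwise disjoint. Each vortex meets $G_0$ exactly in the vertices $x_1,\dots,x_m$ that lie, in this order, on the boundary of its disc. It has a path decomposition $Z_1,\dots,Z_m$ of width at most $\kappa$ with $x_l\in Z_l$.

The \emph{torso} of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each adjacent bag made into a clique. We use the structure theorem of Robertson and Seymour in its algorithmic form.

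\begin{proposition}[\cite{rs,dhk,gkr}]\label{prop:rs}
For every $h$ there is a $\kappa$ such that every graph with no $K_h$ minor has a tree decomposition in which adjacent bags share at most $\kappa$ vertices and every torso is $\kappa$-almost embeddable. For fixed $h$, the decomposition and these structures can be computed in polynomial time.
\end{proposition}

We first treat one torso without its apices.

\begin{lemma}\label{lem:levels}
Fix $\kappa$. Let $G$ be given as a $\kappa$-almost embeddable graph with no apices, and let some of its edges be oriented, without directed cycles. In polynomial time one can assign integer levels to the vertices and find a path partition such that:
\begin{enumerate}
\item[\textup{(i)}] the levels of two vertices differ by at most 1 if they are adjacent or joined by a directed path;
\item[\textup{(ii)}] each part lies within one level;
\item[\textup{(iii)}] the subgraph induced by any $d$ consecutive levels, including its unoriented edges, has a quotient of treewidth $O_\kappa(d)$.
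\end{enumerate}
\end{lemma}
\begin{proof}
Form $G^+$ from $G_0$ by adding the path $x_1\cdots x_m$ along each disc and a new vertex $r$ adjacent to all boundary vertices. Also join $r$ to one vertex of each remaining component. The Euler genus of $G^+$ is at most $3\kappa$. Indeed, we can place a copy of $r$ in each disc and identify the copies at a cost of at most 2 each, and joining components by bridges costs nothing. Let $L_0$ consist of all vortex vertices and all neighbours of $r$.

Place the other vertices of $G$ in rounds $j=1,2,\dots$. The set $L_j$ consists of the unplaced vertices that
\begin{itemize}
\item are reachable by a directed path from a placed vertex, if $j\equiv1\pmod3$;
\item have a directed path to a placed vertex, if $j\equiv2\pmod3$;
\item are adjacent to a placed vertex, if $j\equiv0\pmod3$.
\end{itemize}
Since $G^+$ is connected, all vertices are placed within $3|V(G)|$ rounds. Give $L_j$ the level $\lceil j/3\rceil$. Of two vertices as in (i), the later is placed at most three rounds after the earlier, so (i) holds.

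Build a spanning tree of $G^+$ rooted at $r$. All neighbours of $r$ are its children. Carry out each round by a breadth-first search from the placed vertices, and let the parent of a new vertex be the vertex from which it is discovered. The edge used has an end outside $L_0$, so it belongs to $G_0$. Round numbers do not decrease down the tree. A vertical path that meets $L_j$, where $j\ge1$, therefore meets it in a subpath, and this subpath is a directed path or a single vertex. A vertical path contains at most one vertex of $L_0$.

Apply Proposition~\ref{prop:vertical} to $G^+$ and this tree. Our parts are the non-empty intersections of the resulting vertical paths with the sets $L_j$ for $j\ge1$, together with the single vertices of $L_0$. This gives (ii).

For (iii), start from a tree decomposition of width at most $6\kappa+11$ of the quotient of $G^+$ by the vertical paths. In each bag, replace each vertical path by its at most $3d$ parts outside $L_0$ in the given levels, and by its vertex in $L_0$, if any. If that vertex is a boundary vertex $x_l$, include all of $Z_l$. A vortex vertex lies in the sets $Z_l$ for an interval of indices, and the corresponding vertices $x_l$ form a path in $G^+$. The bags containing it are therefore connected. Vortex edges are covered by the sets $Z_l$, and edges of $G_0$ are covered as before. We obtain a tree decomposition for the given levels together with $L_0$, with bags of size at most $(6\kappa+12)(3d+\kappa+1)$.\qed
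\end{proof}

A directed path may cross many torsos, and we cannot afford to risk cutting it in each one. The next construction adds shortcuts so that only the highest torso on the path matters.

\begin{lemma}\label{lem:glue}
Fix $h$ and $d\ge4$. Given a directed acyclic graph $D$ with no $K_h$ minor, one can construct in polynomial time directed acyclic graphs $D_0,\dots,D_{d-1}$ with path partitions of width $O_h(d)$. Each contains the vertices of $D$, and the sinks of $D$ remain sinks. For $u,v\in V(D)$:
\begin{enumerate}
\item[\textup{(i)}] if $u$ reaches $v$ in some $D_o$, then $u$ reaches $v$ in $D$;
\item[\textup{(ii)}] if $u$ reaches $v$ in $D$, then it does so in all but at most three of the $D_o$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Root the decomposition given by Proposition~\ref{prop:rs}. Let $Y_t$ be the bag of $t$, and let $\sigma_t$ be its intersection with the parent bag, empty at the root. Let $A_t$ consist of $\sigma_t$ and the apices of $t$, so $|A_t|\le2\kappa$. Write $\mathrm{top}(u)$ for the highest node whose bag contains $u$.

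In the torso of $t$ without its apices, orient an edge from $u$ to $v$ if $u,v\notin A_t$ and $u$ reaches $v$ in $D$. Apply Lemma~\ref{lem:levels}. The vertices of $A_t$ that are present meet no oriented edges, so they form parts by themselves. Delete them, and call the remaining graph $F_t$. Its vertex set is $Y_t\setminus A_t$.

Fix an offset $o\in\{0,\dots,d-1\}$. Group the levels $\ell$ of each $F_t$ into \emph{blocks} according to $\lfloor(\ell+o)/d\rfloor$. For a child $s$ of $t$, the set $\sigma_s\setminus A_t$ is a clique of $F_t$. Say that $s$ is \emph{cut} if this clique meets two blocks.

For each $u\in Y_s$ we define a vertex $u_s$ of $D_o$, working downwards. If $s=\mathrm{top}(u)$, then $u_s=u$. Otherwise let $t$ be the parent of $s$. If $s$ is cut and $u\notin A_t$, then $u_s$ is a new copy of $u$. In all other cases $u_s=u_t$. For distinct $u,v$ such that $u$ reaches $v$ in $D$, and for every node $t$, add the following arcs:
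\begin{enumerate}
\item[(a)] $u_tv_t$, if $u,v\in Y_t$ and at least one of them is in $A_t$;
\item[(b)] $uv$, if it is an arc of $F_t$ within one block;
\item[(c)] for each child $s$ of $t$, the arc $u_sv_t$ if $u\in\sigma_s$ and $v\in A_t$, and the arc $u_tv_s$ if $u\in A_t$ and $v\in\sigma_s$.
\end{enumerate}
Every arc corresponds to a non-trivial directed path of $D$. Thus $D_o$ is acyclic, sinks remain sinks, and (i) holds. The parts of all the graphs $F_t$ are disjoint, and they are directed paths of $D_o$ by (b). Make every other vertex a part by itself.

\emph{Width.} For each $t$, take the tree decompositions that Lemma~\ref{lem:levels}(iii) gives for the blocks of $F_t$ and join them into one tree. Use one empty bag if $F_t$ is empty. Add to every bag the parts containing the vertices $u_t$ with $u\in A_t$.

For each child $s$ of $t$, create a connecting bag. It consists of the parts containing $u_t$ for $u\in A_t$ and those containing $u_s$ for $u\in\sigma_s$. Attach it to any bag for $s$ and to one bag for $t$. If $s$ is not cut, choose the latter to contain the parts meeting $\sigma_s\setminus A_t$; such a bag exists because these parts form a clique within one block. If $s$ is cut, choose it arbitrarily.

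All arcs are covered. A part that occurs on both sides of a connecting bag contains a vertex $u_s=u_t$ with $u\in\sigma_s$. It therefore lies in the connecting bag and in both its neighbours. We have a tree decomposition of the quotient of width $O_h(d)$.

\emph{Reachability.} We claim that if $\mathrm{top}(x)$ is at or below $s$, and $x$ reaches $y\in\sigma_s$ in $D$, then $x$ reaches $y_s$ in every $D_o$. If $\mathrm{top}(x)=s$, an arc of type (a) suffices. Otherwise let $s'$ be the child of $s$ towards $\mathrm{top}(x)$. A path from $x$ to $y$ contains some $p\in\sigma_{s'}$, and by induction $x$ reaches $p_{s'}$. If $p=y$, then $p_{s'}=y_s$ because $y\in A_s$. If not, $p_{s'}y_s$ is an arc of type (c). This proves the claim, which also holds with all directions reversed.

Now take a directed path $P$ from $u$ to $v$ in $D$. Let $t$ be the highest node whose bag meets $P$, and let $x$ and $y$ be the first and last vertices of $P$ in $Y_t$. Every vertex $p$ of $P$ in $Y_t$ has $\mathrm{top}(p)=t$, so $p_t=p$. If $u=x$, put $x'=x$. Otherwise $\mathrm{top}(u)$ is at or below a child $s$ of $t$ with $x\in\sigma_s$, and we put $x'=x_s$. Define $y'$ from $v$ in the same way. By the claim, $u$ reaches $x'$ and $y'$ reaches $v$ in every $D_o$.

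If $P$ contains a vertex of $A_t$, then $x'$ reaches $y'$ through that vertex, using at most two arcs of types (a) and (c). Suppose it does not. Consecutive vertices of $P$ in $Y_t$ are adjacent in the torso, so these vertices form a directed path from $x$ to $y$ in $F_t$. Its levels lie in some set $\{\ell,\ell+1\}$. The cliques of the children used to define $x'$ and $y'$ then lie in levels $\ell-1,\dots,\ell+2$. For all but three offsets, these four levels belong to one block. For those offsets neither child is cut, so $x'=x$ and $y'=y$, and the path between them consists of arcs of type (b). This proves (ii).\qed
\end{proof}

\begin{theorem}\label{thm:minor}
For every fixed $h$ and $\epsilon>0$, there is a deterministic polynomial time algorithm that, given an instance of NAP on a network with no $K_h$ minor, returns a feasible $S$ with $\Delta(S)\ge(1-\epsilon)OPT$.
\end{theorem}
\begin{proof}
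We may assume $\epsilon\le1/2$. Apply Lemma~\ref{lem:glue} with $d=\lceil6/\epsilon\rceil$. Make each $D_o$ a reduced instance by keeping the original $\omega$, $q_i$, costs and budget, and giving weight 0 to the new copies. Its objective $\Delta_o$ satisfies $\Delta_o\le\Delta$ by (i).

Let $S^*$ be optimal. Fix $v$, list $C_v\cap S^*$ as $i_1,\dots,i_m$, and put $f_l=(1-q_{i_l})\prod_{j<l}q_{i_j}$. For every $I\subseteq\{1,\dots,m\}$, telescoping gives
\begin{equation*}
1-\prod_{l\in I}q_{i_l}=\sum_{l\in I}(1-q_{i_l})\prod_{j\in I,\,j<l}q_{i_j}\ge\sum_{l\in I}f_l,
\end{equation*}
with equality when $I$ is the whole set. By (ii), each $i_l$ is reachable from $v$ for at least $d-3$ offsets. The average of $\Delta_o(S^*)$ over the offsets is therefore at least $(1-3/d)OPT$. Apply Theorem~\ref{thm:width} to each $D_o$ with error $\epsilon/2$, and return the set of largest gain.\qed
\end{proof}

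\section{Limits of Approximation}

A minor-closed class that omits some graph omits some $K_h$. Theorem~\ref{thm:minor} and the $1-1/e$ threshold for unrestricted networks \cite{bsw} thus give the following.

\begin{corollary}
Assume P${}\ne{}$NP, and let $\mathcal G$ be a minor-closed class of graphs. NAP has a PTAS on the networks whose underlying graph is in $\mathcal G$ if and only if $\mathcal G$ is not the class of all graphs.
\end{corollary}

Our last result shows that the running time cannot be made polynomial in $1/\epsilon$. It concerns a case that is solved greedily on trees \cite{hartmann}.

\begin{theorem}\label{thm:hard}
Unless P${}={}$NP, NAP on planar networks has no fully polynomial time approximation scheme, even if all $a_i=0$, all $c_i=1$, and all $b_i$ equal one value given in the input.
\end{theorem}
\begin{proof}
We reduce from finding a maximum independent set in a graph $G$ given with a proper 3-colouring. This is NP-hard, because subdividing every edge of a graph twice provides such a colouring and raises the independence number by the number of edges \cite{poljak}. By adding isolated vertices, we may assume that each colour class has $m$ vertices. Put $p=1/(2m)$ and $q=1-p$. Every species has $b_i=p$, and the budget is $3m$.

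Take the non-zero points of $\{0,\dots,2m\}^3$ that have a zero coordinate. Draw an arc from one to another whenever the second is obtained by decreasing a coordinate by 1. These three grids, glued along the axes, form a planar graph. Add a source in the outer face with arcs to the three outermost corners. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors. For the $j$th vertex $u$ of colour $c$, add species $u^+,u^-$, a vertex $g_u$, and the arcs
\begin{equation*}
(2j-1)\mathbf e_c\to u^+,\quad 2j\,\mathbf e_c\to u^-,\quad 2j\,\mathbf e_c\to g_u,\quad g_u\to u^+,\quad g_u\to u^-.
\end{equation*}
They can be drawn in a face next to the axis edge between $(2j-1)\mathbf e_c$ and $2j\,\mathbf e_c$, so the network is planar.

Give the first of these five arcs length 1 and the second length $\deg(u)+1-p/2$. Let $uv$ be an edge of $G$, where $u$ is the $j$th vertex of colour $c$ and $v$ is the $j'$th of colour $c'$. Give one arc entering $(2j-1)\mathbf e_c+(2j'-1)\mathbf e_{c'}$ the length $q^{-(j+j'-2)}$, which is less than 3. Let $\Lambda$ be the total length assigned so far. Give the arc entering each $g_u$ the length $(\Lambda+1)/p^2$. All other arcs have length 0.

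Call $S$ \emph{regular} if it contains exactly one of $u^+,u^-$ for every $u$. The arc entering $g_u$ survives with probability $0$, $p$ or $2p-p^2$ when $S$ contains none, one or both of them. These probabilities sum to $3mp$ for a regular set, and to at most $3mp-p^2$ for any other feasible set. Every regular set therefore beats every other feasible set by at least 1.

For a regular set, let $y_u=1$ if $u^+\in S$ and $y_u=0$ otherwise. The arc chosen for an edge $uv$ has $j+j'-2+y_u+y_v$ protected species below it. Its expected lost length is
\begin{equation*}
q^{y_u+y_v}=1-py_u-py_v+p^2y_uy_v.
\end{equation*}
The arcs from the axis to $u^+$ and $u^-$ lose $1-py_u$ and $(\deg(u)+1-p/2)(q+py_u)$. Summing, the expected loss is a constant plus
\begin{equation*}
p^2\Bigl(\sum_{uv\in E(G)}y_uy_v-\frac12\sum_uy_u\Bigr).
\end{equation*}
If both ends of an edge are selected, dropping one decreases this expression. Its minimizers are thus exactly the maximum independent sets, and every other regular set is worse by at least $p^2/2$. The total length $\Lambda'$ of the network is polynomial in $m$. A fully polynomial scheme run with $\epsilon=p^2/(4\Lambda')$ would therefore find a maximum independent set in polynomial time.\qed
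\end{proof}

\section{Conclusion}

Under all-paths diversity, the Noah's Ark Problem with arbitrary costs and independent survival probabilities can be approximated to any fixed accuracy on every class of networks that excludes a minor. The algorithm uses only a partition into directed paths with a quotient of bounded treewidth, so it applies to any other class for which such partitions can be found.

The exponents in our running times are far too large for direct use. Theorem~\ref{thm:hard} leaves open a scheme running in time $f(\epsilon)N^{O(1)}$, which would be the natural next step. Our results also do not cover measures with inheritance probabilities at reticulations \cite{bsw,iersel}. There, a species can contribute differently to each of its ancestors, and a single token count no longer describes it.

\end{document}
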